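\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dl}{\delta}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{Necessary and sufficient quadrature conditions in an iterative method for Fredholm integral equations of the first kind with smooth kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how inaccurate the quadrature may be in the scheme of Indratno and Ramm:
\[
u_n^\dl=qu_{n-1}^\dl+(1-q)(T^{(n)}+a_nI)^{-1}K_n^*f_\dl,\quad a_n:=\alpha_0q^n,
\]
where $T^{(n)}$ is obtained from $K^*K$ by a quadrature rule with nonnegative weights. Assuming $\|K_n^*-K^*\|=o(a_n)$, we give a condition on the rules that is necessary and sufficient for convergence for all $C^\infty$ kernels and all minimal-norm solutions. The critical size of the quadrature error is $\sqrt{a_n}$, whereas the usual perturbation argument requires $o(a_n)$. For a compound rule of order $p$ with steps $h_n$, the condition is that $h_n^p=O(a_n^\gamma)$ for some $\gamma>1/2$. For the test problem and the fully discrete algorithm of Indratno and Ramm we find the exact mesh condition. The size of their linear systems can be reduced from order $a_n^{-1}$ to $a_n^{-1/4}$, up to a logarithmic factor, and no further.
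\end{abstract}

\section{Introduction}
Let $K$ be the operator in the equation
\be\label{eq}
(Ku)(s):=\int_0^1k(s,t)u(t)dt=f(s),\quad 0\le s\le 1,
\ee
acting in the real space $L^2[0,1]$. The kernel is assumed smooth, by which we mean $k\in C^\infty([0,1]^2)$. One wants to recover the minimal-norm solution $y$ from data $f_\dl$ with $\|f_\dl-f\|\le\dl$. Starting from the Dynamical Systems Method \cite{R}, Indratno and Ramm \cite{IR} proposed the scheme
\be\label{it}
u_n^\dl=qu_{n-1}^\dl+(1-q)z_n^\dl,\quad z_n^\dl:=(T^{(n)}+a_nI)^{-1}K_n^*f_\dl,\quad u_0^\dl=0,
\ee
where $a_n:=\alpha_0q^n$, $\alpha_0>0$, $q\in(0,1)$, and $K_n^*$ approximates $K^*$. The operator $T^{(n)}$ approximates $T:=K^*K$. It is obtained by applying a quadrature rule
\[
\nu_n(F):=\sum_{i=1}^{m_n}w_{i,n}F(s_{i,n}),\quad s_{i,n}\in[0,1],
\]
to the integral that defines the kernel of $T$. The operator $Q:=KK^*$ is treated in the same way. Thus
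\be\label{Tn}
\la T^{(n)}u,v\ra=\nu_n(Ku\cdot Kv),\quad \la Q^{(n)}u,v\ra=\nu_n(K^*u\cdot K^*v).
\ee
The iteration is stopped at the first index $n=n_\dl\ge1$ for which $G_n\le C\dl^\varepsilon$, where $C>2$, $\varepsilon\in(0,1)$, $G_0=0$ and
\be\label{stop}
G_n=qG_{n-1}+(1-q)g_n,\quad g_n:=a_n\|(Q^{(n)}+a_nI)^{-1}f_\dl\|.
\ee
It is proved in \cite{IR} that $u_{n_\dl}^\dl\to y$ as $\dl\to0$ if
\be\label{old}
\begin{aligned}
\|T-T^{(n)}\|&\le a_n/2, &\|T^{(n)}-K_n^*K\|&\le a_n^2,\\
\|K_n^*-K^*\|&\le\sqrt{a_n}/2,\quad &\|Q-Q^{(n)}\|&\le a_n/2.
\end{aligned}
\ee
These conditions dictate how fast the linear systems grow with $n$. We ask how far they can be relaxed.

Tikhonov regularization with the operator $T^{(n)}$ and the right-hand side $K^*f_\dl$ is the degenerate kernel method of Groetsch \cite{G}; see also \cite{Raj}. In these papers, as in \cite{IR}, $T^{(n)}-T$ is treated as a perturbation of small norm. This leads to the error term $\|T-T^{(n)}\|/a_n$, and so at best to the condition $\|T-T^{(n)}\|=o(a_n)$. We know of no weaker published condition for this method. In regularized collocation \cite{IR2,N,NP} the same rule is applied to the right-hand side, and the two quadrature errors largely cancel. That method needs point values of the data, which the bound $\|f_\dl-f\|\le\dl$ does not control, and it is not considered here.

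We allow arbitrary nodes and arbitrary weights $w_{i,n}\ge0$. To isolate the quadrature error we assume that
\be\label{Kn}
\|K_n^*-K^*\|=o(a_n).
\ee
This holds in the experiments of \cite{IR}, and it can always be achieved with operators of finite rank. Let $L_0=1,L_1,\dots$ be the Legendre polynomials, orthonormal on $[0,1]$. We prove that, with exact data, scheme \eqref{it} converges for every smooth kernel and every $y$ if and only if
\begin{align}
&\lim_{n\to\infty}\nu_n(1)=1,\label{C1}\\
&\nu_n(L_j)=O(\sqrt{a_n})\quad\text{for each fixed }j\ge1,\label{C2}\\
&\lim_{N\to\infty}\ \limsup_{n\to\infty}\ \frac1{a_n}\sum_{N<j\le a_n^{-1/N}}\nu_n(L_j)^2=0.\label{C3}
\end{align}
These conditions also give convergence with noisy data under rule \eqref{stop}. The result is an analogue, for the regularized equation, of P\'olya's criterion for the convergence of quadrature rules \cite{P}. It shows that the quadrature error may be as large as $a_n^\gamma$ for any $\gamma>1/2$. It also shows that no rules with nonnegative weights tolerate an error of larger order than $\sqrt{a_n}$, apart from a common factor in the weights.

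Sufficiency is proved in Section 2 and necessity in Section 3. In Section 4 we consider compound rules and one kernel at a time. The exponent $1/2$ is critical for each smooth kernel whose range is dense in $C^{p-1}[0,1]$, where $p$ is the order of the rule. For the test problem of \cite{IR} we drop assumption \eqref{Kn} and obtain the exact mesh condition for the fully discrete algorithm.

Everywhere below $Ky=f$, $y\perp\mathcal N(K)$, $y\ne0$, $T_a:=T+aI$ and $Q_a:=Q+aI$. The superscript $\dl$ is omitted when $f_\dl=f$. The letter $c$ denotes various positive constants independent of $n$, $\dl$, the regularization parameter and the mesh size. We write $A\asymp B$ if $A/B$ lies between two such constants. The space of polynomials of degree at most $M$ is denoted by $\PP_M$.

Our main result is Theorem~\ref{main}.

\section{Convergence of the scheme}
We use the following standard facts (see, e.g., \cite{R}):
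\be\label{std}
\|T_a^{-1}T\|\le1,\quad \|T_a^{-1}K^*\|\le\frac1{2\sqrt a},\quad \lim_{a\to0}T_a^{-1}Ty=y.
\ee
By the singular value decomposition and dominated convergence, $\sqrt a\,T_a^{-1}K^*\to0$ strongly as $a\to0$. Since $\max|L_j|=\sqrt{2j+1}$, the Cauchy and Markov inequalities give
\be\label{markov}
\max|F|\le(M+1)\|F\|,\quad \|F\|_{C^l}\le c_lM^{2l+1}\|F\|,\quad F\in\PP_M,\ M\ge1.
\ee
The Legendre differential equation gives
\be\label{decay}
|\la F,L_j\ra|\le c_l\,j^{-2l}\|F\|_{C^{2l}},\quad j\ge1.
\ee
Finally, $K$ maps $L^2$ boundedly into every $C^l$.

The first lemma extracts from \cite{IR} what is needed about the averaging and the stopping rule. It does not depend on how $z_n^\dl$ and $g_n\ge0$ are computed.

\begin{lem}\label{lstop}
One has $u_n\to y$ if and only if $z_n\to y$. Suppose that $z_n\to y$ and that, for all $n\ge1$ and $\dl\le1$,
\be\label{hyp}
\|z_n^\dl-z_n\|\le\frac{c\dl}{\sqrt{a_n}},\quad g_n\le c(\dl+\sqrt{a_n}),\quad\text{and}\quad \liminf_{\dl\to0}g_1>0.
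\ee
Then $n_\dl$ exists for all small $\dl$, and $u_{n_\dl}^\dl\to y$ as $\dl\to0$.
\end{lem}
\begin{proof}
The first statement follows from the formulas
\[
u_n=(1-q)\sum_{j=1}^nq^{n-j}z_j,\quad z_n=\frac{u_n-qu_{n-1}}{1-q}.
\]
Since $\sum_{j\le n}q^{n-j}a_j^{\pm1/2}\le ca_n^{\pm1/2}$, assumptions \eqref{hyp} yield
\[
\|u_n^\dl-u_n\|\le c\dl/\sqrt{a_n},\quad G_n\le c_1(\dl+\sqrt{a_n}).
\]
For small $\dl$ one has $2c_1\dl\le C\dl^\varepsilon$, so $n_\dl$ exists. The inequality $G_n\ge q^{n-1}(1-q)g_1$ shows that $n_\dl\to\infty$. From $G_{n_\dl-1}>C\dl^\varepsilon$ we get $\sqrt{a_{n_\dl}}\ge c\dl^\varepsilon$. Hence
\[
\|u_{n_\dl}^\dl-y\|\le c\dl^{1-\varepsilon}+\|u_{n_\dl}-y\|\to0.
\]
Lemma~\ref{lstop} is proved.
\end{proof}

\begin{lem}\label{lV}
If \eqref{C1}--\eqref{C3} hold and $k$ is smooth, then the operators $V_n:=T_{a_n}^{-1}(T-T^{(n)})$ tend to zero in norm.
\end{lem}
\begin{proof}
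We identify a function with the operator of multiplication by it. By \eqref{decay}, $\|K^*L_jK\|$ decreases faster than any power of $j$. Expanding $Ku\cdot Kv$ in \eqref{Tn} in a Legendre series, and writing $a=a_n$, we get
\[
V_n=(1-\nu_n(1))T_a^{-1}T-\sum_{j\ge1}\nu_n(L_j)T_a^{-1}K^*L_jK.
\]
The first term tends to zero by \eqref{C1}. Fix $N$, put $M=a^{-1/N}$, and split the series into three parts.

Let $j\le N$. The operator $L_jK$ is compact and $\sqrt a\,T_a^{-1}K^*\to0$ strongly. Therefore $\|T_a^{-1}K^*L_jK\|=o(a^{-1/2})$, and these terms tend to zero by \eqref{C2}.

Let $j>M$. Since $|\nu_n(L_j)|\le\nu_n(1)\sqrt{2j+1}$, these terms contribute at most
\[
\frac ca\sum_{j>M}j^{1/2}j^{-N-2}\le cM^{-1/2}\to0.
\]

The remaining terms add up to $T_a^{-1}K^*FK$, where $F=\sum_{N<j\le M}\nu_n(L_j)L_j$. By \eqref{std}, the norm of this operator is at most $\max|k|\,\|F\|/(2\sqrt a)$. Letting first $n\to\infty$ and then $N\to\infty$, and using \eqref{C3}, we obtain $\|V_n\|\to0$. Lemma~\ref{lV} is proved.
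\end{proof}

\begin{thm}\label{suff}
Let $k$ be smooth, let the weights be nonnegative, and let \eqref{Kn}--\eqref{C3} hold. Then $u_n\to y$ as $n\to\infty$, and $u_{n_\dl}^\dl\to y$ as $\dl\to0$. This remains true if $Q^{(n)}$ is replaced by $Q$ in \eqref{stop}.
\end{thm}
\begin{proof}
For large $n$ one has $(T^{(n)}+a_nI)^{-1}=(I-V_n)^{-1}T_{a_n}^{-1}$. Lemma~\ref{lV}, \eqref{Kn} and \eqref{std} give $z_n\to y$ and the first estimate in \eqref{hyp}. Lemma~\ref{lV}, applied to $K^*$, gives
\[
g_n\le ca_n\|Q_{a_n}^{-1}f_\dl\|\le c(\dl+\sqrt{a_n}\,\|y\|).
\]
Finally, $g_1$ has a positive limit as $\dl\to0$ because $f\ne0$. The same two facts hold with $Q$ in place of $Q^{(n)}$. It remains to apply Lemma~\ref{lstop}. Theorem~\ref{suff} is proved.
\end{proof}

\section{A lower bound for the accuracy of the quadrature}
In Lemmas \ref{lbaire}--\ref{lnec} we assume that $z_n\to y$ for every smooth kernel and every $y$. Since $T^{(n)}\ge0$, assumption \eqref{Kn} allows us to take $K_n^*=K^*$.

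Let $\XX$ be the set of smooth kernels with $K1=K^*1=1$. These are the smooth kernels of the form
\[
k(s,t)=1+\sum_{i,j\ge1}k_{ij}L_i(s)L_j(t).
\]
In the $C^\infty$ topology $\XX$ is a complete metric space, and its polynomial elements are dense in it. For $k\in\XX$ the function $y=1=K^*1$ is orthogonal to $\mathcal N(K)$, and $K^*f=1$. Our assumption therefore gives
\be\label{zk}
z_n(k):=(T^{(n)}+a_nI)^{-1}1\to1,\quad k\in\XX.
\ee
For $k\equiv1$ one has $z_n(k)=1/(\nu_n(1)+a_n)$. This proves \eqref{C1}.

Fix $\omega>0$. Each $z_n(k)$ is continuous in $k$. By \eqref{zk} and the Baire theorem, there are an integer $n_0$ and a nonempty open set $U\subset\XX$ such that
\be\label{U}
\|z_n(k)-1\|\le\omega,\quad k\in U,\ n\ge n_0.
\ee
We use this uniform estimate by adding to a kernel a rank-one term of size $\sqrt{a_n}$.

\begin{lem}\label{lbaire}
Let $k\in U$ be a polynomial and $\varphi_n:=Kz_n(k)$. Then $\nu_n(\varphi_n)=1+O(a_n)$. Moreover, there is an $\eta\in(0,1/5)$ such that, for all large $n$,
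\be\label{key}
|\nu_n(\varphi_nS)|\le\omega\sqrt{a_n}\,\bigl(1+\nu_n(S^2)\bigr)
\ee
for every polynomial $S$ of degree at most $a_n^{-\eta}$ with $\|S\|=1$ and $\la S,1\ra=0$.
\end{lem}
\begin{proof}
Write $a=a_n$ and $z=z_n(k)$. Taking the inner product of the equation $(T^{(n)}+aI)z=1$ with $1$, we get $\nu_n(\varphi_n)+a\la z,1\ra=1$. This proves the first statement.

Fix a Legendre polynomial $L$ of degree greater than that of $k$. Then $KL=0$, so $(T^{(n)}+aI)L=aL$. Since $L\perp1$, it follows that $z\perp L$. Put
\[
\tilde k(s,t):=k(s,t)+\sqrt a\,S(s)L(t)\in\XX.
\]
For some $l$, the set $U$ contains all elements of $\XX$ that are close enough to $k$ in $C^l$. Choose $\eta<\min\{1/5,1/(4l+2)\}$. By \eqref{markov}, $\tilde k\in U$ for all large $n$, uniformly in $S$.

Let $A$ be the operator $T^{(n)}+aI$ built from $\tilde k$, and let $\tilde z=A^{-1}1$. One has $\tilde Kz=\varphi_n$ and $\tilde Kv=Kv+\sqrt a\,\la L,v\ra S$. Hence \eqref{Tn} gives
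\[
Az=1+\sqrt a\,\nu_n(\varphi_nS)L,\quad\text{so}\quad z-\tilde z=\sqrt a\,\nu_n(\varphi_nS)A^{-1}L.
\]
Take the inner product with $L$ and use \eqref{U}:
\[
\sqrt a\,|\nu_n(\varphi_nS)|\,\la A^{-1}L,L\ra=|\la\tilde z-1,L\ra|\le\omega.
\]
Since $A$ is positive definite,
\[
\frac1{\la A^{-1}L,L\ra}\le\la AL,L\ra=a\bigl(1+\nu_n(S^2)\bigr).
\]
This yields \eqref{key}. Lemma~\ref{lbaire} is proved.
\end{proof}

Estimate \eqref{key} concerns the rule with the modified weights $w_{i,n}\varphi_n(s_{i,n})$. To remove the factor $\varphi_n$, we compare two kernels whose ranges have only the constants in common.

\begin{lem}\label{ltwo}
Let $k\in U$ be a polynomial of degree at most $N\ge1$ in each variable. Then $\varphi_n=d_n+\sqrt{a_n}\,\psi_n$, where the numbers $d_n$ tend to $1$ and the $\psi_n$ are bounded in $\PP_N$.
\end{lem}
\begin{proof}
Choose $\tau\ne0$ so small that
\[
\bar k(s,t):=k(s,t)+\tau\sum_{j=1}^NL_{N+j}(s)L_j(t)
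\]
belongs to $U$. Let $\bar z_n=z_n(\bar k)$ and $\bar\varphi_n=\bar K\bar z_n$. The sequences $\varphi_n\in\PP_N$ and $\bar\varphi_n\in\PP_{2N}$ are bounded. Lemma~\ref{lbaire}, applied to both kernels with $S=L_1,\dots,L_{4N}$, gives
\[
\nu_n(\varphi_nF)=\la F,1\ra+O(\sqrt{a_n}),\quad \nu_n(\bar\varphi_nF)=\la F,1\ra+O(\sqrt{a_n}),
\]
uniformly on bounded subsets of $\PP_{4N}$. For $j\le2N$ we evaluate $\nu_n(\varphi_n\bar\varphi_nL_j)$ by each of these two formulas. This gives $\la\bar\varphi_n-\varphi_n,L_j\ra=O(\sqrt{a_n})$, so
\[
\|\bar\varphi_n-\varphi_n\|=O(\sqrt{a_n}).
\]
For $1\le j\le N$ one has $\la\bar\varphi_n-\varphi_n,L_{N+j}\ra=\tau\la\bar z_n,L_j\ra$. Thus $\la\bar z_n,L_j\ra=O(\sqrt{a_n})$, and
\[
\bar\varphi_n=\la\bar z_n,1\ra+\sum_{j=1}^N\la\bar z_n,L_j\ra\bar KL_j=\la\bar z_n,1\ra+O(\sqrt{a_n}).
\]
Take $d_n=\la\bar z_n,1\ra$, which tends to $1$ by \eqref{zk}. Lemma~\ref{ltwo} is proved.
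\end{proof}

\begin{lem}\label{lnec}
Conditions \eqref{C2} and \eqref{C3} hold.
\end{lem}
\begin{proof}
Fix a polynomial $k\in U$, take $\eta$ and $N$ from the two preceding lemmas, and put $a=a_n$, $M=a^{-\eta}$. For the polynomials $S$ of Lemma~\ref{lbaire} and large $n$ we have
\be\label{key2}
d_n|\nu_n(S)|\le\sqrt a\,\bigl(\omega+\omega\nu_n(S^2)+|\nu_n(\psi_nS)|\bigr).
\ee
Taking $S=L_j$ and using $\max|L_j|=\sqrt{2j+1}$, we get $|\nu_n(L_j)|\le cj\sqrt a$ for $1\le j\le M$. This proves \eqref{C2}. It also gives
\be\label{crude}
|\nu_n(F)-\nu_n(1)\la F,1\ra|\le c\sqrt a\,M^{3/2}\|F\|,\quad F\in\PP_M.
\ee

Now let $S$ be a unit vector in the span of the $L_j$ with $N<j\le M/2$. The polynomials $S^2$ and $\psi_nS$ belong to $\PP_M$. Their integrals are $1$ and $0$, and their norms are at most $cM$ by \eqref{markov}. Since $\sqrt a\,M^{5/2}\to0$, estimate \eqref{crude} shows that $\nu_n(S^2)\to1$ and $\nu_n(\psi_nS)\to0$, uniformly in $S$. Taking the supremum over $S$ in \eqref{key2}, we obtain
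\[
\limsup_{n\to\infty}\frac1{a_n}\sum_{N<j\le a_n^{-\eta}/2}\nu_n(L_j)^2\le4\omega^2.
\]
If $N'>\max\{N,1/\eta\}$, then for large $n$ this sum contains all terms with $N'<j\le a_n^{-1/N'}$. As $\omega$ is arbitrary, \eqref{C3} follows. Lemma~\ref{lnec} is proved.
\end{proof}

\begin{lem}\label{lall}
Let $f_\dl=f$, and let $Q^{(n)}$ be replaced by $Q$ in \eqref{stop}. Then there are numbers $\dl_n\to0$ such that $n_{\dl_n}=n$ for all large $n$.
\end{lem}
\begin{proof}
By the spectral theorem, $g_n=a_n\|Q_{a_n}^{-1}f\|$ decreases strictly to zero. So $0<G_n\to0$, and $G_n<G_{n-1}$ for some $n$. This inequality implies $g_{n+1}<g_n<G_n$, and hence $G_{n+1}<G_n$. Thus $G_n$ eventually decreases strictly, and $G_n<\min_{1\le j<n}G_j$ for large $n$. Define $\dl_n$ by $C\dl_n^\varepsilon=G_n$. Lemma~\ref{lall} is proved.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let $\nu_n$ be quadrature rules with arbitrary nodes and nonnegative weights. For each kernel let $K_n^*$ satisfy \eqref{Kn}. The following statements are equivalent.
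\begin{itemize}
\item[(i)] Conditions \eqref{C1}--\eqref{C3} hold.
\item[(ii)] For every smooth kernel and every nonzero $y\perp\mathcal N(K)$, one has $u_n\to y$.
\item[(iii)] For every smooth kernel, every nonzero $y\perp\mathcal N(K)$ and all data with $\|f_\dl-f\|\le\dl$, rule \eqref{stop} with $Q$ in place of $Q^{(n)}$ gives $u_{n_\dl}^\dl\to y$ as $\dl\to0$.
\end{itemize}
If they hold, then $u_{n_\dl}^\dl\to y$ also for rule \eqref{stop} with $Q^{(n)}$ defined by \eqref{Tn}.
\end{thm}
\begin{proof}
By Theorem~\ref{suff}, (i) implies (iii) and the last assertion. By Lemma~\ref{lall}, (iii) implies (ii). If (ii) holds, then $z_n\to y$ by Lemma~\ref{lstop}. Condition \eqref{C1} was derived from this at the beginning of the section, and Lemma~\ref{lnec} gives \eqref{C2} and \eqref{C3}. Theorem~\ref{main} is proved.
\end{proof}

Let us evaluate the criterion for the usual rules. Take a rule on $[0,1]$ with nonnegative weights that is exact on $\PP_{p-1}$ but not on $\PP_p$, $p\ge1$. Repeating it on $1/h$ intervals of length $h$ gives a \emph{compound rule $\nu^h$ of order $p$}. For Simpson's rule $p=4$. By Taylor's formula on each interval (see \cite{DR}), there is a constant $\kappa\ne0$ such that
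\be\label{EM}
\int_0^1F\,ds-\nu^h(F)=\kappa h^p\int_0^1F^{(p)}ds+O\bigl(h^{p+1}\max|F^{(p+1)}|\bigr).
\ee

\begin{cor}\label{cor}
For rules with nonnegative weights the following is true.
\begin{itemize}
\item[(a)] Statements (i)--(iii) hold if $|\nu_n(F)-\la F,1\ra|\le ca_n^\gamma\|F\|_{C^l}$ for all smooth $F$, with some $l$ and some $\gamma>1/2$. They imply that $\nu_n(F)-\nu_n(1)\la F,1\ra=O(\sqrt{a_n})$ for every smooth $F$.
\item[(b)] For compound rules $\nu^{h_n}$ of order $p$, they hold if and only if $h_n^p=O(a_n^\gamma)$ for some $\gamma>1/2$.
\item[(c)] They imply that $m_n\ge a_n^{-\beta}$ for some $\beta>0$ and all large $n$. For Gauss--Legendre rules this condition is also sufficient.
\end{itemize}
\end{cor}
\begin{proof}
The hypothesis in (a) gives \eqref{C1} and, by \eqref{markov}, $|\nu_n(L_j)|\le ca_n^\gamma j^{2l+1}$ for $j\ge1$. This implies \eqref{C2} and \eqref{C3}. Sufficiency in (b) now follows from \eqref{EM}. Sufficiency in (c) follows from the exactness of the Gauss rule on $\PP_{2m_n-1}$.

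Conversely, \eqref{C2} and \eqref{C3} imply that for every sufficiently small $\eta>0$ and all large $n$,
\be\label{poly}
|\nu_n(F)-\nu_n(1)\la F,1\ra|\le c\sqrt{a_n}\,\|F\|,\quad F\in\PP_M,\quad M:=\lfloor a_n^{-\eta}\rfloor.
\ee
Together with \eqref{decay}, this proves the second statement in (a).

In (b), the choice $F=s^p$ gives $h_n^p\le c\sqrt{a_n}$. Take $\eta<1/(4p)$, so that $h_nM^2\to0$. For $F=s^M$ the left side of \eqref{poly} is then asymptotic to $|\kappa|h_n^pM^{p-1}$ by \eqref{EM}, while $\|F\|\le M^{-1/2}$. Hence $h_n^p\le ca_n^\gamma$ with $\gamma=1/2+\eta(p-1/2)$.

In (c), take $\eta<1/2$ and suppose that $2m_n\le M$. Let $S\in\PP_{m_n}$ vanish at the nodes, with $\|S\|=1$. Then \eqref{poly} with $F=S^2$ gives $\nu_n(1)\le c\sqrt{a_n}\,M$. For large $n$ this contradicts \eqref{C1}. Corollary~\ref{cor} is proved.
\end{proof}

\section{Individual kernels and the test problem}
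The Baire theorem does not exhibit a kernel for which the scheme diverges. For compound rules we now identify such kernels, including the one used in \cite{IR}.

Let $T^h$ be the operator \eqref{Tn} for the rule $\nu^h$, and put $\|u\|_a^2:=\|Ku\|^2+a\|u\|^2$. Estimating quadrature errors in such a norm is a familiar device in the theory of smoothing splines; see, e.g., \cite{Cox}. Given $l$ and $\eta>0$, split the Legendre series of $F$ at degree $a^{-\eta/(2l+1)}$. By \eqref{markov} and \eqref{decay}, there is an $l'$ such that for $0<a\le1$
\be\label{interp}
\|F\|_{C^l}\le c\bigl(a^{-\eta}\|F\|+a\|F\|_{C^{l'}}\bigr),\quad\text{and so}\quad \|Ku\|_{C^l}\le ca^{-\eta}\|u\|_a.
\ee
With a bounded linear functional $\mu$ on $C^l$ we associate the element $b\in L^2$ defined by $\la b,v\ra=\mu(Kv)$.

\begin{lem}\label{lexp}
Fix $\theta>0$, $r\ge1$ and $\mu$. Let $h\le ca^\theta$, and let
\be\label{cons}
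(T^h+aI)z=T^hy+h^rb+\xi,\quad\text{where}\quad |\la\xi,v\ra|\le ch^{r+1}\|Kv\|_{C^l}\ \text{ for all }v.
\ee
Then, for all small $a$,
\begin{gather}
\la(T^h+aI)v,v\ra\ge\tfrac12\|v\|_a^2\quad\text{for all }v,\label{coer}\\
\|z-T_a^{-1}Ty-h^rT_a^{-1}b\|\le ca^{\theta/2}\bigl(1+h^ra^{-1/2}\bigr).\label{exp}
\end{gather}
\end{lem}
\begin{proof}
Take $\eta=\theta/6$. By \eqref{EM} and \eqref{interp},
\[
|\la(T-T^h)u,v\ra|\le cha^{-2\eta}\|u\|_a\|v\|_a,
\]
which gives \eqref{coer}. Let $x=T_a^{-1}(h^rb-ay)$. Then $\|x\|_a^2=\la h^rb-ay,x\ra$, so $\|x\|_a\le c(h^ra^{-\eta}+\sqrt a)$. The element to be estimated in \eqref{exp} is $d=z-y-x$, and
\[
(T^h+aI)d=(T-T^h)x+\xi.
\]
Taking the inner product with $d$ and using \eqref{coer}, we get
\[
\sqrt a\,\|d\|\le\|d\|_a\le cha^{-3\eta}(\sqrt a+h^r).
\]
Lemma~\ref{lexp} is proved.
\end{proof}

If the right-hand side of the equation for $z$ is $K^*f=Ty$, then by \eqref{EM} condition \eqref{cons} holds with
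\be\label{mu}
r=p,\quad \mu(F)=\kappa\,\bigl[(fF)^{(p-1)}\bigr]_0^1.
\ee

\begin{thm}\label{each}
Let $k$ be smooth, let the range of $K$ be dense in $C^{p-1}[0,1]$, and let \eqref{Kn} hold. Suppose that at least one of the numbers $f^{(j)}(0)$, $f^{(j)}(1)$, $0\le j<p$, is nonzero. If compound rules of order $p$ are used with $h_n^p\asymp a_n^\gamma$, $0<\gamma<1/2$, then $\sup_n\|u_n\|=\infty$.
\end{thm}
\begin{proof}
We may take $K_n^*=K^*$. The functional \eqref{mu} is nonzero by the assumption on $f$. Suppose that $\la T_a^{-1}b,b\ra$ is bounded as $a\to0$. Then $|\mu(Kv)|\le c\|v\|_a$ for all $a$, so $|\mu(Kv)|\le c\|Kv\|$. By density, $|\mu(F)|\le c\|F\|$ on $C^{p-1}$. But $\mu$ vanishes on $C_0^\infty(0,1)$, which is dense in $L^2$. Thus $\mu=0$, a contradiction.

The derivative of $\la T_a^{-1}b,b\ra$ is $-\|T_a^{-1}b\|^2$, so $\int_0^1\|T_a^{-1}b\|^2da=\infty$. The integrand is monotone. Hence, for each $\eta>0$, one has $\|T_{a_n}^{-1}b\|\ge a_n^{\eta-1/2}$ for infinitely many $n$. Take $\theta=\gamma/p$ and $\eta<\min\{\theta/2,1/2-\gamma\}$. By \eqref{exp}, $\|z_n\|\to\infty$ along these $n$. Since $(1-q)z_n=u_n-qu_{n-1}$, the sequence $u_n$ is unbounded. Theorem~\ref{each} is proved.
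\end{proof}

The density assumption holds for $k=e^{-st}$. Indeed, a functional that annihilates the range has zero Laplace transform on $[0,1]$, so it annihilates all polynomials. The same argument applies to $e^{-(s-t)^2}=e^{-s^2}e^{2st}e^{-t^2}$.

We turn to the test problem of \cite{IR}:
\be\label{test}
k(s,t)=e^{-st},\quad y(t)=t,\quad f(s)=\frac{1-(1+s)e^{-s}}{s^2}.
\ee
From now on $h$ is a negative power of $2$, and $T^h$ is built from Simpson's rule with distance $h$ between neighbouring nodes. This convention only changes $\kappa$. Let $P_h$ be the orthogonal projector onto the step functions with step $h$, that is, onto the span of the first $1/h$ Haar functions. Let $\Pi_hF$ be the linear Taylor polynomial of $F$ at the left end of each of the $180/h$ cells of length $h/180$. Since $K=K^*$, the algorithm of \cite{IR} uses in \eqref{it} and \eqref{stop} the quantities
\be\label{alg}
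z_n^\dl=(P_hT^hP_h+aI)^{-1}P_hK_h^*f_\dl,\quad g_n=a\|(P_hT^hP_h+aI)^{-1}P_hf_\dl\|,
\ee
where $a=a_n$, $h=h_n$ and $K_h^*=(\Pi_hK)^*$. The mesh rule in \cite{IR} gives $h_n\asymp a_n$.

We treat two cases, labelled by the value of $r$:
\[
r=2:\quad K_h^*=(\Pi_hK)^*;\qquad\qquad r=4:\quad K_h^*=K^*.
\]
In both cases the right-hand side $K_h^*f$ has the form \eqref{cons}. For $r=4$ the functional is \eqref{mu}. For $r=2$, Taylor's formula gives
\[
\la f,\Pi_hF-F\ra=h^2\mu(F)+O(h^3\|F\|_{C^3}),\quad
\mu(F)=-\frac{[fF'-f'F]_0^1+\la f'',F\ra}{6\cdot180^2},
\]
and Simpson's error is included in $\xi$. So in both cases
\be\label{muform}
\mu(F)=\beta_1F^{(r-1)}(1)+\beta_0F^{(r-1)}(0)+\mu_0(F),\quad|\beta_0|\ne|\beta_1|.
\ee
Here $\mu_0$ is the sum of an $L^2$-bounded functional and a combination of endpoint values of derivatives of order at most $r-2$. The inequality holds because $f(0)=1/2$ and $f(1)=1-2/e$.

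Define
\be\label{Lam}
\tau_j:=\frac1{16^jj!},\quad \Lambda_r(a):=\Bigl(\sum_{j\ge1}\frac{j^{4r-3}\tau_j^2}{(\tau_j^2+a)^2}\Bigr)^{1/2}.
\ee
If $\tau_{J+1}^2<a\le\tau_J^2$, $J\ge1$, then $a\Lambda_r(a)^2\asymp J^{4r-3}(a/\tau_J^2+\tau_{J+1}^2/a)$. The last factor lies between $1/(8J+8)$ and $2$, and $J\asymp n/\ln n$ for $a=a_n$. Hence, for large $n$,
\be\label{Lamb}
c^{-1}(n/\ln n)^{2r-2}\le\sqrt{a_n}\,\Lambda_r(a_n)\le c\,(n/\ln n)^{2r-3/2}.
\ee

\begin{lem}\label{lspec}
If $k=e^{-st}$, $r\ge2$, and $\mu$ has the form \eqref{muform}, then $\|T_a^{-1}b\|\asymp\Lambda_r(a)$ as $a\to0$.
\end{lem}
\begin{proof}
We find a basis in which the matrix of $K$ is graded. The treatment of its eigenvectors follows an idea from the theory of scaled diagonally dominant matrices \cite{BD}.

\emph{Step 1: the basis.} Let $\pi_j$ be the orthonormal polynomials for the weight $e^{-s}$ on $[0,1]$, with positive leading coefficients. The functions $\chi_j=e^{-s/2}\pi_j$ form an orthonormal basis of $L^2$. By \eqref{markov}, their $C^l$ norms grow at most polynomially in $j$. Integrating $(s\chi_j^2)'$ and $(\chi_j^2)'$, we get
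\[
\chi_j(1)^2=2j+1-\la s\chi_j,\chi_j\ra,\quad \chi_j(0)^2=\chi_j(1)^2+1.
\]
The zeros of $\pi_j$ lie in $(0,1)$, so $\chi_j(1)$ and $(-1)^j\chi_j(0)$ both equal $\sqrt{2j}+O(1)$. The function $\chi_j'+\chi_j/2$ lies in the span of $\chi_0,\dots,\chi_{j-1}$. Integration by parts therefore gives
\[
\chi_j'=-\tfrac12\chi_j+\sum_{i<j}[\chi_i\chi_j]_0^1\,\chi_i,\quad
[\chi_i\chi_j]_0^1=2\sqrt{ij}\,\bigl(1-(-1)^{i+j}\bigr)+O(\sqrt j).
\]
Differentiate this identity $l$ times and use induction on $l$. One finds that $\chi_j^{(l)}(1)$ and $(-1)^{j+l}\chi_j^{(l)}(0)$ are both asymptotic to $\sqrt2\,j^{2l+1/2}/l!$ as $j\to\infty$. By \eqref{muform},
\be\label{muchi}
|\mu(\chi_j)|\asymp j^{2r-3/2}\quad\text{for large }j.
\ee

Put $x=s-1/2$. Let $x_1,\dots,x_j$ be the zeros of $\pi_j$ in this variable, and let $\sigma_j$ be their sum. The three-term recurrence gives $\la x\chi_j,\chi_j\ra=\sigma_{j+1}-\sigma_j$. The polynomial $(x^2-\frac14)\pi_j'-(jx+\sigma_j)\pi_j$ has degree less than $j$. Integrating the derivative of $(x^2-\frac14)\chi_j^2$, we obtain
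\[
(j+1)\sigma_{j+1}-j\sigma_j=\tfrac12\la(x^2-\tfrac14)\chi_j,\chi_j\ra\in[-\tfrac18,0].
\]
Hence $|\sigma_j|\le1/8$.

\emph{Step 2: the matrix of $K$.} Let $c_{jm}=\int_0^1x^m\pi_je^{-s}ds$, which vanishes for $m<j$. The number $c_{jj}$ is the least weighted norm of a monic polynomial of degree $j$. Comparison with the Legendre weight gives $c_{jj}\asymp4^{-j}$. Put
\[
t_j=\frac{e^{1/4}c_{jj}^2}{j!}\asymp\tau_j,\quad R_{jm}=\frac{c_{jm}}{c_{jj}}\sqrt{\frac{j!}{m!}},\quad D=\operatorname{diag}\bigl((-1)^m\bigr).
\]
Expanding the last factor in $e^{-st}=e^{1/4}e^{-s/2}e^{-t/2}e^{-(s-1/2)(t-1/2)}$, we get
\be\label{graded}
\la K\chi_j,\chi_i\ra=\sqrt{t_it_j}\,A_{ij},\quad A:=RDR^*.
\ee

Let $H_d$ be the complete homogeneous symmetric polynomial of degree $d$ in $x_1,\dots,x_j,x$. It is the quotient in the division of $x^{j+d}$ by $\prod_i(x-x_i)=c_{jj}\pi_j$. So $c_{j,j+d}/c_{jj}=\la H_d\chi_j,\chi_j\ra$. Also,
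\[
\sum_{d\ge0}H_d\zeta^d=\exp\sum_{m\ge1}\frac{\zeta^m}m\Bigl(x^m+\sum_{i=1}^jx_i^m\Bigr).
\]
We have $|x+\sigma_j|\le1$, $|x|\le1/2$, $|x_i|\le1/2$, and $j!/(j+d)!\le(j+1)^{-d}$. Therefore $|R_{j,j+d}|$ is at most the coefficient of $\zeta^d$ in
\[
\Phi_j(\zeta)=\exp\Bigl(\frac{\zeta}{\sqrt{j+1}}+\sum_{m\ge2}\frac{(j+1)^{1-m/2}\zeta^m}{m2^m}\Bigr).
\]
These coefficients do not increase with $j$. Moreover, $\Phi_0(1)<\infty$ and $\Phi_j(1)\to e^{1/8}<5/4$. Summing over the diagonals, we see that $R$ is bounded in $\ell^2$ and that, for some $j_0$, the rows $j\ge j_0$ of $R-I$ form a matrix of norm at most $1/4$. As $R$ is upper triangular with unit diagonal, it is invertible. Thus $A$ is invertible, and $A=D+A'+A''$, where $\|A'\|\le9/16$ and $A''$ has finite rank.

Let $v_{<N}$, $v_{\le N}$, $v_{>N}$ denote the corresponding truncations of $v\in\ell^2$. We claim that for all large $N$
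\be\label{sect}
\|v\|\le c\,\|(Av)_{<N}\|\quad\text{whenever }v=v_{<N}.
\ee
Otherwise there is a sequence of unit vectors $v=v_{<N}$, with $N\to\infty$, for which $(Av)_{<N}\to0$. Every weak limit point lies in the nullspace of $A$. So $v\to0$ weakly, and $A''v\to0$. Then $\|(Av)_{<N}\|\ge7/16-o(1)$, a contradiction.

\emph{Step 3: the eigenfunctions.} The operator $K$ is compact, selfadjoint and injective. Take an orthonormal basis of its eigenfunctions. Let $\psi=\sum\psi_i\chi_i$ be one of them, with a small eigenvalue $\lambda$. Define its index $N$ by
\[
\sqrt{\tau_N\tau_{N+1}}<|\lambda|\le\sqrt{\tau_{N-1}\tau_N}.
\]
By \eqref{graded}, the vector $v_i=\sqrt{t_i}\,\psi_i$ satisfies $(Av)_i=\lambda v_i/t_i$. Since $\tau_j/\tau_{j-1}=1/(16j)$, it follows that
\[
\|v_{>N}\|+\|(Av)_{<N}\|\le cN^{-1/2}\|v\|.
\]
Apply \eqref{sect} to $v_{<N}$. For large $N$ this gives $\|v\|\le c|v_N|\le c\sqrt{\tau_N}$. Apply it next to $v_{\le N}$, with $N+1$ in place of $N$. This gives $\|v\|\le c|\lambda v_N|/t_N$. Also $|\lambda v_N|/t_N\le\|A\|\,\|v\|$. Hence $|\lambda|\asymp\tau_N$.

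The two formulas $\psi_i=v_i/\sqrt{t_i}=\sqrt{t_i}(Av)_i/\lambda$ now yield
\be\label{loc}
|\psi_i|\le c\min\Bigl\{\frac{\tau_N}{\tau_i},\frac{\tau_i}{\tau_N}\Bigr\}^{1/2}\le cN^{-1/2}4^{-|i-N|},\quad i\ne N.
\ee
In particular, $|\psi_N|\to1$ as $N\to\infty$, so two orthogonal eigenfunctions cannot have the same large index. Every large $i$ occurs as an index. Indeed, if infinitely many $i$ were missing, then by \eqref{loc} the sum $\sum_\psi\la\chi_i,\psi\ra^2=1$ would tend to zero along them.

By \eqref{muchi} and \eqref{loc}, $|\mu(\psi)|\asymp N^{2r-3/2}$ for large $N$. Since $\la b,\psi\ra=\lambda\mu(\psi)$,
\[
\|T_a^{-1}b\|^2=\sum_\psi\frac{\lambda^2\mu(\psi)^2}{(\lambda^2+a)^2}.
\]
Apart from finitely many bounded terms, this series is termwise comparable with the one in \eqref{Lam}, whose sum tends to infinity as $a\to0$. Lemma~\ref{lspec} is proved.
\end{proof}

\begin{thm}\label{thtest}
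Apply algorithm \eqref{alg} to problem \eqref{test}, in the case $r=2$ or $r=4$, with any sequence of dyadic steps $h_n$. Then $u_n\to y$ if and only if
\be\label{exact}
\lim_{n\to\infty}h_n^r\Lambda_r(a_n)=0.
\ee
If \eqref{exact} holds, then also $u_{n_\dl}^\dl\to y$ as $\dl\to0$. If $h_n^r\asymp a_n^\gamma$ with $0<\gamma\le1/2$, then $\|u_n\|\to\infty$.
\end{thm}
\begin{proof}
Let $z(h,a)$ be the element defined in \eqref{alg} for exact data. We first show that the projector $P_h$ has little effect when $h\le ca^\theta$, $\theta>0$, and $a$ is small. Write $z=z(h,a)$, and put
\[
z^0=(T^h+aI)^{-1}K_h^*f,\quad \hat z=a^{-1}(K_h^*f-T^hz).
\]
Then $P_h\hat z=z$, and $a\|\hat z\|_{C^l}\le c_l(1+\|z\|)$ for every $l$. By \eqref{interp} with $\eta=\theta/2$,
\[
\|\hat z-z\|\le h\|\hat z\|_{C^1}\le ca^{\theta/2}\bigl(\|\hat z-z\|+1+\|z\|\bigr).
\]
Further, $(T^h+aI)(z^0-z)=a(\hat z-z)$, so $\|z^0-z\|\le\|\hat z-z\|$. For small $a$ these estimates give $\|z^0-z\|\le ca^{\theta/2}(1+\|z^0\|)$. Now apply Lemma~\ref{lexp} to $z^0$, and use Lemma~\ref{lspec} and the bound $\Lambda_r(a)\ge c/\sqrt a$. We obtain
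\be\label{final}
z(h,a)=T_a^{-1}Ty+x+d,\quad x=h^rT_a^{-1}b,\quad \|d\|\le c_2a^{\theta/2}(1+\|x\|),
\ee
where $\|x\|\asymp h^r\Lambda_r(a)$.

Suppose that \eqref{exact} holds. Then $h_n\le ca_n^{1/(2r)}$, and \eqref{final} gives $z_n\to y$. Let us check \eqref{hyp}; it suffices to consider large $n$. For $v=z_n^\dl-z_n$, estimates \eqref{coer} and \eqref{interp} give
\[
\tfrac12\|v\|_a^2\le\la K_h^*(f_\dl-f),v\ra\le\dl\bigl(\|Kv\|+ch^2\|Kv\|_{C^2}\bigr)\le c\dl\|v\|_a.
\]
For $v=(P_hT^hP_h+aI)^{-1}P_hf_\dl$ we get
\[
\tfrac12\|v\|_a^2\le\la f_\dl,v\ra\le\bigl(\|y\|+\dl/\sqrt a\bigr)\|v\|_a.
\]
Since $\sqrt a\,\|v\|\le\|v\|_a$ and $P_{h_1}f\ne0$, all of \eqref{hyp} holds, and Lemma~\ref{lstop} applies.

Conversely, let $u_n\to y$, so that $z_n\to y$. Then $h_n\to0$, because $y$ is not a step function. Suppose that $a_n<h_n^{4r}$ for infinitely many $n$. The norm $\|z(h,a)\|$ does not increase with $a$. So for these $n$, formula \eqref{final} with $\theta=1/(4r)$ gives
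\[
\|z_n\|\ge\|z(h_n,h_n^{4r})\|\ge ch_n^{-r}-O(1)\to\infty,
\]
which is impossible. Thus $h_n\le a_n^{1/(4r)}$ for large $n$, and \eqref{final} yields \eqref{exact}.

Finally, let $h_n^r\asymp a_n^\gamma$, $0<\gamma\le1/2$. Put $\theta=\gamma/r$, $x_j=h_j^rT_{a_j}^{-1}b$ and $X_n=\sum_{j\le n}q^{n-j}x_j$. The resolvents of $T$ are positive and commute, so $\la x_i,x_j\ra\ge0$. Hence $q^{n-j}\|x_j\|\le\|X_n\|$ for all $j\le n$. Choose $j_1$ so that \eqref{final} holds for $j>j_1$ and $c_2\sum_{j>j_1}a_j^{\theta/2}\le1/2$. Then
\[
\frac{\|u_n\|}{1-q}\ge\tfrac12\|X_n\|-c\ge\tfrac12\|x_n\|-c,
\]
and $\|x_n\|\to\infty$ by \eqref{Lamb}. Theorem~\ref{thtest} is proved.
\end{proof}

Table~\ref{tab} compares the resulting requirements on the size $1/h_n$ of the linear systems. The first two rows use the relation $\|T^h-K_h^*K\|\asymp h^r$ for small $h$. Here the upper bound follows from Taylor's formula, and the lower bound from \eqref{cons}, since $b\ne0$. The last two rows follow from \eqref{exact} and \eqref{Lamb}.

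\begin{table}[htp]
\centering
\caption{Growth of $1/h_n$ for problem \eqref{test}; $\gg$ means that the ratio tends to infinity}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Condition & $K_h^*$ as in \cite{IR} & $K_h^*=K^*$\\
\hline
$\|T^h-K_h^*K\|\le a_n^2$ & $\ge ca_n^{-1}$ & $\ge ca_n^{-1/2}$\\
$\|T^h-K_h^*K\|=o(a_n)$ & $\gg a_n^{-1/2}$ & $\gg a_n^{-1/4}$\\
sufficient for $u_n\to y$ & $\gg a_n^{-1/4}(n/\ln n)^{5/4}$ & $\gg a_n^{-1/8}(n/\ln n)^{13/8}$\\
necessary for $u_n\to y$ & $\gg a_n^{-1/4}(n/\ln n)$ & $\gg a_n^{-1/8}(n/\ln n)^{3/2}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For nonnegative weights and right-hand sides satisfying \eqref{Kn}, conditions \eqref{C1}--\eqref{C3} describe all quadrature rules for which scheme \eqref{it} converges for every smooth kernel and every minimal-norm solution. The exponent $2$ in the requirement that \eqref{old} places on the quadrature error can be replaced by any number greater than $1/2$, but not by $1/2$. The reason is that a smooth kernel sees only the low-degree part of the quadrature error. This part has the form $K^*FK$, so it is amplified by $a^{-1/2}$, like noise in the data, and not by $a^{-1}$.

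For the test problem of \cite{IR}, the exact mesh condition is \eqref{exact}. With the right-hand side used there, linear systems of size $a_n^{-1/4}n^{5/4}$ are sufficient in place of $a_n^{-1}$. With systems of size $a_n^{-1/4}$ the norms of the iterates tend to infinity, even for exact data.

Necessity in Theorem~\ref{main} has been proved for exact data and for the stopping rule with the exact operator $Q$. We have not proved that \eqref{C1}--\eqref{C3} follow from convergence under the stopping rule with $Q^{(n)}$ alone, and we have not treated weights of both signs.

\end{document}
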